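\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\re{\Re}
\def\one{\mathbf{1}}

\title{Semilinear Dynamic Programming Beyond the Mean: Undecidability and the Limits of Certainty Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study positive linear systems with independent random parameters and the control constraint $|u|\le Hx$, a basic model of stochastic semilinear dynamic programming. By certainty equivalence, stabilizability in the mean can be decided by linear programming. We prove that for every other fixed rational order $p>0$, stabilizability of the $p$th moment is undecidable, and so is almost sure stabilizability. One input and fifteen states suffice. The result includes the mean square case, where each finite horizon problem is a convex quadratic program. It is also undecidable whether some optimal policy has a cost of finite variance, even when all policies are optimal. For rational $p\ge1$, the optimal growth rate can nevertheless be computed to any accuracy.
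\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic dynamic programming (DP) problem has the certainty equivalence property if it can be solved after its random quantities are replaced by their means. Li and Bertsekas \cite{LB25} established this property for semilinear problems, in which the state is nonnegative and the optimal cost is linear. One of their examples \cite[Example 5.1]{LB25} is the stochastic version of a model of Rantzer \cite{Ran22,LR24}:
\begin{equation}\label{eq:sys}
x_{k+1}=A^{\theta_k}x_k+B^{\theta_k}u_k,\qquad |u_k|\le Hx_k,
\end{equation}
where the parameters $\theta_k$ are independent and identically distributed. For parameters that form a Markov chain, they again obtain an equivalent deterministic problem, in a higher dimension.

These results concern expected values, which can be a poor guide when the noise is multiplicative. A system may be stable in the mean and have unbounded variance, or be unstable in the mean and tend to zero with probability one \cite{SB19}. Neighboring models suggest that other moments should be tractable too. Without the constraint, mean square stabilizability of \eqref{eq:sys} is a linear matrix inequality \cite[Chapter 9]{BEFB94}. Under a fixed linear policy, each integer moment obeys a deterministic linear recursion. In a discounted finite Markov decision problem, a second Bellman equation selects an optimal policy of least variance \cite{Jaq73}.

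We therefore ask whether semilinear problems have a deterministic equivalent, of any dimension, for some moment other than the first. For systems with rational data and finitely many parameter values, we show the following.
\begin{itemize}
\item[(a)] For every fixed rational $p>0$ with $p\ne1$, no algorithm decides whether the $p$th moment of \eqref{eq:sys} can be stabilized. The same is true of almost sure stabilization. Both statements hold with one input and at most fifteen states, and they persist if the input must lie at an endpoint of its interval (Sections \ref{sec:form}--\ref{sec:concave}).
\item[(b)] No algorithm decides whether a stochastic semilinear problem has an optimal policy whose total cost has finite variance. This holds even among problems in which all policies have the same finite expected cost (Section \ref{sec:ce}).
\item[(c)] For rational $p\ge1$, the optimal growth rate of \eqref{eq:sys} can be approximated within a factor $n^{1/N}$ by a computation over $N$ stages, where $n$ is the state dimension (Section \ref{sec:approx}). For these orders, undecidability is thus confined to the stability threshold.
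\end{itemize}
A scalar example shows what certainty equivalence leaves out.

\begin{example}[A Control That Affects Only the Spread]\label{eg:scalar}
Let $\theta_k=\pm1$ with equal probabilities, let $0<h\le1$, and consider
$$x_{k+1}=x_k+\theta_k\big(\tfrac14x_k-u_k\big),\qquad 0\le u_k\le hx_k.$$
The mean of the state does not depend on the control. With $t=u_k/x_k$, the state is multiplied by $1\pm(\frac14-t)$. To minimize a moment of order $p>1$ we should make the spread small, so $t=\min\{h,\frac14\}$. For $p<1$ we should make it large, so $t=0$ if $h\le\frac12$ and $t=h$ otherwise. In higher dimensions the number $h$ becomes the ratio of two linear functions of the state. The best control then depends on the direction of the state, which can record the history of the parameters.
\end{example}

The closest earlier work is that of Blondel and Tsitsiklis on uncontrolled matrix products. They showed that no algorithm approximates the Lyapunov exponent of matrices with entries of both signs \cite{TB97}. For nonnegative matrices, they showed that it is undecidable whether the joint spectral radius is at most one \cite{BT00}, by a reduction from probabilistic automata \cite{Paz71,BC03}. Stability is also undecidable for saturated linear systems \cite{BBKT01}. For linear systems, reachability is undecidable with certain nonconvex control sets, while for polytopes the results of \cite{FOP19} give hardness relative to problems on linear recurrences. On the other hand, spectral radii can be optimized efficiently over nonnegative matrices whose columns are chosen independently \cite{BN09,NP13}, a structure shared by semilinear DP. Mean--variance optimization in Markov decision problems is NP-hard \cite{MT13}, and risk-sensitive control on positive cones is considered in \cite{AL26}.

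Our construction for $p<1$ and for endpoint controls combines Example \ref{eg:scalar} with a probabilistic automaton, in the spirit of \cite{BT00}. That construction does not work for $p>1$ and an interval of controls, since the problem is then convex and an interior control can remove the spread. For this case we use a different idea: the computation is carried out by the \emph{marginal costs} of the state components, and is checked by the first order optimality condition. We know of no earlier undecidability result for moment stabilization with convex control constraints.

Section \ref{sec:form} states the problem and the main result, and Section \ref{sec:program} prepares an undecidable problem in linear form. Sections \ref{sec:convex} and \ref{sec:concave} contain the two reductions. Section \ref{sec:ce} returns to certainty equivalence, and Section \ref{sec:approx} treats approximation. The classical facts that we use are collected in Appendix \ref{app}.

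\subsection*{Notation}
Vectors are columns, a prime indicates the transpose, and $\re^n_+$ is the nonnegative orthant. Superscripts index components and subscripts index stages. We write $e_i$ for a unit vector, $\one$ for the vector of ones, and $\|x\|=\sum_i|x^i|$. Inequalities and the absolute value $|\cdot|$ apply componentwise. For $y\ge0$ and $s>0$, the vector $y^{[s]}$ has components $(y^i)^s$. A rational $p\ge0$ is written in lowest terms as $p=p_1/p_2$.

\section{Stochastic Positive Linear Systems and Moment Stabilizability}\label{sec:form}

We consider the system \eqref{eq:sys} with $x_k\in\re^n_+$ and $u_k\in\re^m$, under the following standing assumption.

\begin{assumption}\label{asm}
\begin{itemize}
\item[(a)] \emph{Finite Data}: The parameter set $\Theta$ is finite. The probabilities $\pi_\theta$ and the entries of $A^\theta$, $B^\theta$, and $H$ are rational.
\item[(b)] \emph{Independence}: The parameters $\theta_k$ are independent with distribution $\pi$. A policy selects $u_k$ as a function of $x_0,\theta_0,\dots,\theta_{k-1}$.
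\item[(c)] \emph{Positivity}: $H\ge0$ and $A^\theta\ge|B^\theta|H$ for all $\theta$, so that the state remains in $\re^n_+$.
\end{itemize}
\end{assumption}

We call $|u|\le Hx$ the \emph{interval constraint}, and we also consider the \emph{bang-bang constraint} $|u|=Hx$. For $p>0$, the system is \emph{$p$-stabilizable} if there are $C>0$ and $\gamma\in(0,1)$ such that from every $x_0\in\re^n_+$ some policy achieves
$$E\{\|x_k\|^p\}\le C\gamma^k\|x_0\|^p,\qquad k=0,1,\dots.$$
It is \emph{$0$-stabilizable} if from every $x_0\in\re^n_+$ some policy achieves $x_k\to0$ with probability one.

For $p>0$, let
$$\kappa_N=\sup_{x_0\ge0,\ \|x_0\|=1}\ \min_{\text{policies}}\big(E\{\|x_N\|^p\}\big)^{1/p}.$$
Concatenating policies and using homogeneity gives $\kappa_{N+N'}\le\kappa_N\kappa_{N'}$. Hence the \emph{optimal growth rate}
$$\rho_p=\lim_{N\to\infty}\kappa_N^{1/N}=\inf_{N\ge1}\kappa_N^{1/N}$$
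exists. Since $\|x_{k+1}\|$ is at most a constant times $\|x_k\|$, the system is $p$-stabilizable if and only if $\kappa_N<1$ for some $N$, that is, if and only if $\rho_p<1$. The DP algorithm attains the minimum in $\kappa_N$ by state feedback, so nothing changes if policies are restricted to the form $u_k=\mu_k(x_k)$.

The first moment is settled by \cite{Ran22,LB25}. We include a short argument for comparison.

\begin{proposition}\label{prop:mean}
Let $A=E\{A^\theta\}$ and $B=E\{B^\theta\}$. Under either constraint, the system is $1$-stabilizable if and only if there are $x\ge0$ and $u$ with
$$|u|\le Hx,\qquad x=\one+Ax+Bu.$$
In particular, $1$-stabilizability can be decided in polynomial time.
\end{proposition}

\begin{proof}
Given a stabilizing policy from $x_0=\one$, take $x=\sum_kE\{x_k\}$ and $u=\sum_kE\{u_k\}$. Conversely, given $x$ and $u$, write $u=DHx$ with $D$ diagonal and $|D|\le I$. The nonnegative matrix $A+BDH$ maps $x>0$ to $x-\one$, so it is stable, and $u_k=DHx_k$ stabilizes the mean. Finally, for $p=1$ the $N$-stage costs-to-go are linear, by induction, and each minimization is attained at a vertex. Thus $\kappa_N$ is the same under both constraints.
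\end{proof}

Our main result is that no other rational order admits an algorithm.

\begin{proposition}[The First Moment Is the Only Decidable One]\label{prop:main}
Fix a rational $p\ge0$ with $p\ne1$, and fix either of the two constraints. It is undecidable whether a system satisfying Assumption \ref{asm} is $p$-stabilizable. This remains true for $m=1$, $n\le15$, and a number of parameter values bounded by an absolute constant.
\end{proposition}

In the proof we describe single-input systems in the form
\begin{equation}\label{eq:single}
x_{k+1}=A^{\theta_k}x_k+b^{\theta_k}u_k,\qquad 0\le u_k\le h'x_k,
\end{equation}
where $h\ge0$ and the orthant is invariant, so that $A^\theta\ge0$ and $A^\theta+b^\theta h'\ge0$. The substitution $u=(h'x+\tilde u)/2$ turns \eqref{eq:single} into \eqref{eq:sys} and gives Assumption \ref{asm}(c). The bang-bang constraint becomes $u_k\in\{0,h'x_k\}$.

\section{A Register Program and Its Linear Encoding}\label{sec:program}

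We start from a theorem of Conway (Prop.~\ref{prop:conway} in Appendix \ref{app}). There are an integer $d\ge1$, a set $F\subset\{0,\dots,d-1\}$, and nonnegative integers $s_i,r_i$ with the following property. Consider the map
\begin{equation}\label{eq:conway}
dj+i\ \mapsto\ s_ij+r_i,\qquad j\ge0,\quad 0\le i<d,
\end{equation}
and say that a positive integer $\nu_0$ \emph{halts} if its orbit contains an integer whose residue modulo $d$ lies in $F$. Then it is undecidable whether $\nu_0$ halts. We fix these data, so $\nu_0$ is the only input to our reductions.

The parameters will spell out attempts to compute this orbit. We use a vector of registers $v=(v^1,\dots,v^5)\in\mathbb Z^5$ and three \emph{instructions} for each residue $i$:
\begin{align*}
\mathrm{open}_i:&\quad v\mapsto(v^3,\ 0,\ i+1,\ v^4-i,\ r_i),\\
\mathrm{step}_i:&\quad v\mapsto(v^3-i-1,\ 0,\ i+1,\ v^4-d,\ v^5+s_i),\\
\mathrm{close}_i:&\quad v\mapsto(v^3-i-1,\ v^4,\ f_i,\ v^5,\ 0).
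\end{align*}
Here $f_i=-1$ if $i\in F$, and $f_i=0$ otherwise. The initial vector is $\hat v=(0,0,0,\nu_0,0)$.

We call $v$ \emph{valid} if $v^1=v^2=0$, and \emph{terminal} if $v^3=-1$. A \emph{run} is a sequence $v_0,\dots,v_L$, $L\ge0$, in which each vector is obtained from the preceding one by an instruction. It is \emph{accepting} if all of its vectors are valid and $v_L$ is terminal.

For $\beta\ge8$, we encode $v$ by the vector $Y_\beta(v)\in\re^{12}_+$ with components
$$y^0=1,\qquad y^{\pm j}=\beta^{\pm v^j}\quad(j=1,\dots,5),\qquad
y^*=\begin{cases}0&\text{if $v$ is terminal,}\\1&\text{otherwise.}\end{cases}$$
Validity will be tested by the vector
$$\ell=e_1+e_{-1}+e_2+e_{-2}+e_*-5e_0.$$
Detecting a nonzero counter by weights of this kind is familiar from probabilistic automata; compare the equality test of Freivalds \cite{Fre81}.

\begin{proposition}\label{prop:code}
\begin{itemize}
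\item[(a)] There is an accepting run from $\hat v$ if and only if $\nu_0$ halts. No instruction leads from a terminal vector to a valid one.
\item[(b)] For each instruction $\iota$ there is a matrix $M^\iota$ such that
$$M^\iota Y_\beta(v)=Y_\beta\big(\iota(v)\big),\qquad\text{for all }v.$$
Each row of $M^\iota$ has at most one nonzero entry, which is an integer power of $\beta$. Row $0$ is $e_0'$.
\item[(c)] The number $\ell'Y_\beta(v)$ equals $0$ if $v$ is valid and not terminal, equals $-1$ if $v$ is valid and terminal, and is at least $5$ if $v$ is not valid.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The new value of $v^1$ vanishes only if $\mathrm{open}_i$ is applied when $v^3=0$, or $\mathrm{step}_i$ or $\mathrm{close}_i$ is applied when $v^3=i+1$. This proves the second assertion. It also shows that from $v^3=0$ and $v^4=\nu$, a run through valid vectors must use some $\mathrm{open}_i$, then $\mathrm{step}_i$ some number $j$ of times, and then $\mathrm{close}_i$. Just before the last of these, $v^4=\nu-i-dj$ and $v^5=s_ij+r_i$. The result of $\mathrm{close}_i$ is therefore valid exactly when $\nu=dj+i$. It is then terminal if $i\in F$. Otherwise $v^3=0$ and $v^4$ is the image of $\nu$ under \eqref{eq:conway}.

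(b) If the new value of $v^j$ is $v^l+\delta$, row $\pm j$ is $\beta^{\pm\delta}e_{\pm l}'$. If it is a constant $\delta$, the row is $\beta^{\pm\delta}e_0'$. Every instruction assigns a constant to $v^3$. Row $*$ is zero if this constant is $-1$, and is $e_0'$ otherwise.

(c) The sum $y^j+y^{-j}$ equals $2$ if $v^j=0$, and exceeds $8$ otherwise.
\end{proof}

\section{Moments of Order Greater than One}\label{sec:convex}

Let $p>1$ be rational. We set $\beta=8^{p_2}$, so that $\beta^p$ is an integer and $\beta^{p-1}\ge8$, and we abbreviate $Y=Y_\beta$. The system will be built so that its cost-to-go under zero control is
$$\Phi(y)=\sum_i(y^i)^p.$$
The gradient of $\Phi$ is $p\,y^{[p-1]}$, and
\begin{equation}\label{eq:price}
Y(v)^{[p-1]}=Y_{\beta^{p-1}}(v).
\end{equation}
Thus the marginal costs encode the registers too. By Prop.~\ref{prop:code}(c), a small move in the direction $\ell$ is free to first order at a valid nonterminal vector, profitable at a valid terminal vector, and expensive at an invalid one. The constraint will allow such a move only if one was made at every earlier stage of the current attempt.

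\subsection*{The System}

The parameter values are the $3d$ instructions, a \emph{reset} for each of the twelve components $i$, and a \emph{null} value. Their matrices are $M^\iota$, $\beta Y(\hat v)e_i'$, and $0$, respectively. Each of these matrices $M^\theta$ has at most one nonzero entry per row.

Define the rational numbers
$$m_i=\sum_\iota\sum_j(M^\iota_{ji})^p,\qquad S=\Phi\big(Y(\hat v)\big)\ge12,$$
and choose a rational $\epsilon>0$ with $3d\epsilon\le\frac12$ and $\epsilon m_i\le\frac12$ for all $i$. Each instruction has probability $\epsilon$, and the $i$th reset has probability $(1-\epsilon m_i)/(\beta^pS)$. The resets have total probability at most $\frac18$, and the remaining probability goes to the null value. With these choices,
$$\sum_\theta\pi_\theta\sum_j(M^\theta_{ji})^p=1,\qquad\text{for all }i.$$
Since no row has two nonzero entries, it follows that for all $y,\bar y\ge0$,
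\begin{equation}\label{eq:identity}
E\Big\{\big((M^\theta\bar y)^{[p-1]}\big)'M^\theta y\Big\}=\big(\bar y^{[p-1]}\big)'y,
\qquad E\big\{\Phi(M^\theta y)\big\}=\Phi(y).
\end{equation}

The state is a pair $(y,z)$ with $y\in\re^{12}_+$ and $0\le z\le y^0$. The constraint is $0\le u_k\le z_k$, and the dynamics are
\begin{equation}\label{eq:convexsys}
y_{k+1}=M^{\theta_k}\Big(y_k+\frac{u_k}6\ell\Big),\qquad
z_{k+1}=\begin{cases}u_k/6&\text{if $\theta_k$ is an instruction,}\\ y^0_{k+1}&\text{otherwise.}\end{cases}
\end{equation}
The only negative component of $\ell$ is $\ell^0=-5$, and $y_k^0-5u_k/6\ge u_k/6$ because $u_k\le y^0_k$. Since row $0$ of $M^\iota$ is $e_0'$, the conditions $y\ge0$ and $0\le z\le y^0$ are preserved.

Let $x$ be obtained from $(y,z)$ by replacing $y^0$ with $y^0-z$. Then $x$ ranges over $\re^{13}_+$, and \eqref{eq:convexsys} has the form \eqref{eq:single} with rational data. Moreover $\|x\|=\|y\|$, so that
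\begin{equation}\label{eq:norms}
\Phi(y)\le\|x\|^p\le12^{p-1}\Phi(y).
\end{equation}

\begin{proposition}\label{prop:convex}
Consider the system \eqref{eq:convexsys} with the interval constraint.
\begin{itemize}
\item[(a)] If $\nu_0$ does not halt, then from $(y_0,z_0)=\big(Y(\hat v),1\big)$ every policy satisfies $E\{\|x_k\|^p\}\ge S$ for all $k$.
\item[(b)] If $\nu_0$ halts, the system is $p$-stabilizable.
\end{itemize}
\end{proposition}

\begin{proof}
For part (a) we construct a dual certificate showing that zero control minimizes $E\{\Phi(y_k)\}$. For part (b) we improve on zero control by a small perturbation along an accepting run.

(a) Let $\bar y_k$ be the trajectory under zero control, driven by the same parameters as $y_k$. It has the form $\bar y_k=\omega_kY(v_k)$, with $\omega_0=1$ and $v_0=\hat v$. An instruction leaves $\omega_k$ unchanged and is applied to $v_k$. Any other parameter value gives $v_{k+1}=\hat v$ and some $\omega_{k+1}\ge0$.

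Call a register vector \emph{live} if an accepting run starts from it. By Prop.~\ref{prop:code}(a), $\hat v$ is not live. Let $\chi_k=1$ if $v_k$ is live and $\chi_k=0$ otherwise, and define
$$W_k=\big(\bar y_k^{[p-1]}\big)'y_k-\omega_k^{p-1}\chi_kz_k.$$
Let $\bar\chi_k\in[0,1]$ be the conditional probability, given the past, that $\theta_k$ is an instruction that takes $v_k$ to a live vector. After a reset or the null value we have $\chi_{k+1}=0$. Hence Eqs.~\eqref{eq:price}--\eqref{eq:convexsys} and the inequality $z_k\ge u_k$ give
\begin{align*}
E\{W_{k+1}\mid\theta_0,\dots,\theta_{k-1}\}-W_k
&=\omega_k^{p-1}\Big(\frac{u_k}6\,\ell'Y_{\beta^{p-1}}(v_k)+\chi_kz_k-\frac{u_k}6\,\bar\chi_k\Big)\\
&\ge\omega_k^{p-1}\,\frac{u_k}6\Big[\ell'Y_{\beta^{p-1}}(v_k)+6\chi_k-\bar\chi_k\Big].
\end{align*}
We apply Prop.~\ref{prop:code}(c), with $\beta^{p-1}$ in place of $\beta$, to the expression in brackets.
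\begin{itemize}
\item If $v_k$ is live, the expression is at least $-1+6-1$.
\item If $v_k$ is not valid, it is at least $5+0-1$.
\item If $v_k$ is valid but not live, then $v_k$ is not terminal and has no live successor, so all three terms vanish.
\end{itemize}
Therefore $E\{W_k\}\ge W_0=S$. By Eq.~\eqref{eq:identity} we also have $E\{\Phi(\bar y_k)\}=S$. H\"older's inequality now yields
$$S\le E\Big\{\big(\bar y_k^{[p-1]}\big)'y_k\Big\}\le S^{(p-1)/p}\big(E\{\Phi(y_k)\}\big)^{1/p}.$$
Thus $E\{\Phi(y_k)\}\ge S$, and the claim follows from Eq.~\eqref{eq:norms}.

(b) Let $\hat v=v_0,\dots,v_L$ be an accepting run, with instructions $\iota_0,\dots,\iota_{L-1}$. Only $v_L$ is terminal, by Prop.~\ref{prop:code}(a). Start from $\big(Y(\hat v),1\big)$, and let $0<\eta\le1$. At stages $k=0,\dots,L$, apply
$$u_k=\begin{cases}\eta6^{-k}&\text{if }(\theta_0,\dots,\theta_{k-1})=(\iota_0,\dots,\iota_{k-1}),\\0&\text{otherwise.}\end{cases}$$
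This is admissible, since in the first case $z_k=u_{k-1}/6=u_k$ for $k\ge1$. The first case has probability $\epsilon^k$, and in it $y_k$ equals a deterministic vector $\hat y_k=Y(v_k)+O(\eta)$.

The function $\Phi$ is continuously differentiable on the closed orthant. Using Eqs.~\eqref{eq:price} and \eqref{eq:identity}, and Prop.~\ref{prop:code}(c), we obtain as $\eta\downarrow0$
\begin{align*}
E\{\Phi(y_{L+1})\}-S&=\sum_{k=0}^L\epsilon^k\Big[\Phi\big(\hat y_k+\eta6^{-k-1}\ell\big)-\Phi(\hat y_k)\Big]\\
&=p\eta\sum_{k=0}^L\epsilon^k6^{-k-1}\,\ell'Y_{\beta^{p-1}}(v_k)+o(\eta)\\
&=-p\eta\,\epsilon^L6^{-L-1}+o(\eta).
\end{align*}
We may thus fix $\eta$ so that $E\{\Phi(y_{L+1})\}=(1-\delta)S$ with $\delta>0$.

Now take an arbitrary initial state and apply $u_0=0$. If $\theta_0$ is a reset, the new state is a multiple of $\big(Y(\hat v),1\big)$, and we apply the correspondingly scaled policy above. Otherwise we apply zero control for $L+1$ more stages. The contribution of the resets to $E\{\Phi(y_1)\}=\Phi(y_0)$ is
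$$\sum_i(1-\epsilon m_i)(y_0^i)^p\ge\tfrac12\Phi(y_0).$$
Consequently $E\{\Phi(y_{L+2})\}\le(1-\delta/2)\Phi(y_0)$. Repeating this block of $L+2$ stages and using Eq.~\eqref{eq:norms} proves $p$-stabilizability.
\end{proof}

The reduction breaks down at $p=1$ because the marginal costs then no longer depend on the state.

\section{Moments of Order Less than One and Bang-Bang Control}\label{sec:concave}

In this section $p\ge0$ is any rational other than $1$. We first turn the register program into a probabilistic automaton, using the normalization of Turakainen \cite{Tur69}, and then attach Example \ref{eg:scalar} to it.

\subsection*{The Automaton}

Take $\beta=8$ and $Y=Y_8$, and write $\ell=\ell_+-5e_0$. Let each instruction act on vectors $(y,w^1,w^2)\in\re^{14}_+$ by the nonnegative linear map
$$(y,w^1,w^2)\mapsto\big(M^\iota y,\ w^1+\ell_+'y,\ w^2+5y^0\big).$$
Start from $\big(Y(\hat v),0,0\big)$. After a run $\hat v=v_0,\dots,v_L$ we have
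\begin{equation}\label{eq:sum}
w^1-w^2+\ell'y=\sum_{k=0}^L\ell'Y(v_k).
\end{equation}
This sum is negative exactly when the run is accepting. For runs through valid vectors, this follows from Prop.~\ref{prop:code}(a),(c). A run with $j\ge1$ invalid vectors has at most $j+1$ terminal ones, since each terminal vector is either last or followed by an invalid one. Its sum is then at least $5j-(j+1)>0$.

Divide all these maps by a common integer that bounds their column sums, and add a fifteenth, absorbing component that collects the missing mass. This gives rational column-stochastic matrices $P^\iota$. Let $\xi$ be the probability vector proportional to $\big(Y(\hat v),0,0,0\big)$, and let $\sigma'x$ be the linear function on the left side of \eqref{eq:sum}, with coefficient zero on the last component. Then
\begin{equation}\label{eq:pfa}
\nu_0\text{ halts}\quad\Longleftrightarrow\quad\sigma'P^{\iota_{L-1}}\cdots P^{\iota_0}\xi<0\ \text{ for some }\iota_0,\dots,\iota_{L-1}.
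\end{equation}

\subsection*{The System}

Set $h=\frac12\one-\frac1{20}\sigma$ if $p<1$, and $h=\frac12\one+\frac1{20}\sigma$ if $p>1$. In both cases $\frac14\one\le h\le\frac34\one$. Choose a rational $a>1$ such that $\gamma_\pm=a^{\pm p_2}$ satisfy $\gamma_+<3\gamma_-$, and put $\Delta=\gamma_+-\gamma_-$.

The parameter values are the instructions and two symbols $+$ and $-$. The system is
\begin{equation}\label{eq:concavesys}
x_{k+1}=\begin{cases}\zeta P^\iota x_k&\text{if }\theta_k=\iota,\\
\big(\gamma_\pm\one'x_k\mp2\Delta u_k\big)\,\xi&\text{if }\theta_k=\pm,\end{cases}
\qquad0\le u_k\le h'x_k.
\end{equation}
The symbols $\pm$ have probability $\tau/2$ each, and the instructions share $1-\tau$ equally. For $p=0$ we take $\zeta=1$ and $\tau=\frac12$. For $p>0$ we take $\zeta=2^{-p_2}$, and we let $\tau\in(0,1)$ be the rational solution of
$$\tau\,\frac{a^{p_1}+a^{-p_1}}2+(1-\tau)\,2^{-p_1}=1.$$
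Note that $E\{b^\theta\}=0$, so the control is absent from the certainty equivalent system.

Let $x_k\ne0$ and $t_k=u_k/\|x_k\|\in[0,\frac34]$. The ratio $\|x_{k+1}\|/\|x_k\|$ is $\zeta$ or $\gamma_\pm\mp2\Delta t_k$. Since $\gamma_+<3\gamma_-$, it lies in a fixed compact subset of $(0,\infty)$. In particular, the orthant is invariant. Put $\varphi(s)=s^p$ for $p>0$ and $\varphi(s)=\log s$ for $p=0$, and define
$$D(t)=\tfrac\tau2\big[\varphi(\gamma_+-2\Delta t)+\varphi(\gamma_-+2\Delta t)-\varphi(\gamma_+)-\varphi(\gamma_-)\big].$$
By the choice of $\zeta$ and $\tau$, conditionally on the past,
\begin{equation}\label{eq:drift}
\begin{aligned}
E\{\|x_{k+1}\|^p\}&=\|x_k\|^p\big(1+D(t_k)\big)&&\text{if }p>0,\\
E\{\log\|x_{k+1}\|\}&=\log\|x_k\|+D(t_k)&&\text{if }p=0.
\end{aligned}
\end{equation}
The function $D$ vanishes at $0$ and $\frac12$. It is strictly concave for $p<1$ and strictly convex for $p>1$. Hence on $[0,\frac34]$,
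\begin{equation}\label{eq:sign}
D(t)<0\quad\Longleftrightarrow\quad\begin{cases}t>\frac12&\text{if }p<1,\\0<t<\frac12&\text{if }p>1.\end{cases}
\end{equation}

\begin{proposition}\label{prop:concave}
Consider the system \eqref{eq:concavesys}, with either constraint if $p<1$, and with the bang-bang constraint if $p>1$.
\begin{itemize}
\item[(a)] If $\nu_0$ does not halt, then from $x_0=\xi$ every policy satisfies $E\{\|x_k\|^p\}\ge1$ for all $k$ if $p>0$, and $P(x_k\to0)=0$ if $p=0$.
\item[(b)] If $\nu_0$ halts, the system is $p$-stabilizable by a stationary bang-bang policy.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Under any policy, $x_k$ is a positive multiple of a vector of the form $P^{\iota_{L-1}}\cdots P^{\iota_0}\xi$, so $\sigma'x_k\ge0$ by \eqref{eq:pfa}. For $p<1$ this gives $t_k\le\frac12$. For $p>1$ it gives $t_k=0$ or $t_k\ge\frac12$. In both cases $D(t_k)\ge0$ by \eqref{eq:sign}, and the claim for $p>0$ follows from Eq.~\eqref{eq:drift}.

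For $p=0$, the process $\log\|x_k\|$ is a submartingale with bounded increments. By the Doob decomposition, it is bounded below by a martingale with bounded increments. Prop.~\ref{prop:mart} shows that it tends to $-\infty$ with probability zero.

(b) Apply $u=h'x$ when $\sigma'x<0$, and $u=0$ otherwise. By \eqref{eq:sign}, $D(t_k)\le0$ at every stage. Let $\iota_0,\dots,\iota_{L-1}$ be as in \eqref{eq:pfa}. From any $x_0\ne0$, the first $L+1$ parameters are $+,\iota_0,\dots,\iota_{L-1}$ with a fixed positive probability. On this event the direction of $x_{L+1}$ is a fixed vector with $\sigma'x_{L+1}<0$, so $D(t_{L+1})$ is a fixed negative number. Also, $\|x_{L+1}\|/\|x_0\|$ is bounded away from zero.

Summing Eq.~\eqref{eq:drift} over $L+2$ stages, we obtain a $\delta>0$, independent of $x_0$, such that
\begin{align*}
E\{\|x_{L+2}\|^p\}&\le(1-\delta)\|x_0\|^p&&\text{if }p>0,\\
E\{\log\|x_{L+2}\|\}&\le\log\|x_0\|-\delta&&\text{if }p=0.
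\end{align*}
For $p>0$, iteration completes the proof. For $p=0$, the strong law in Prop.~\ref{prop:mart}, applied to blocks of $L+2$ stages, gives $\limsup_kk^{-1}\log\|x_k\|<0$ with probability one.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Use \eqref{eq:convexsys} for $p>1$ with the interval constraint, and \eqref{eq:concavesys} in all other cases. The data are computable from $\nu_0$. There is one input, the state dimension is $13$ or $15$, and there are at most $3d+13$ parameter values. By Props.~\ref{prop:convex} and \ref{prop:concave}, the system is $p$-stabilizable if and only if $\nu_0$ halts.
\end{proof}

Parts (a) of these two propositions show that the result does not depend on our requiring exponential decay. For $p>0$ it also holds if stabilization only means $E\{\|x_k\|^p\}\to0$.

\section{Consequences for Certainty Equivalence}\label{sec:ce}

Certainty equivalence regards all policies that minimize the expected cost as equally good. The next proposition, with $p=2$, shows that no algorithm can determine whether one of them has finite variance.

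\begin{proposition}[Selection Among Optimal Policies]\label{prop:variance}
Fix a rational $p>1$. Consider systems satisfying Assumption \ref{asm}, with $n=13$, $m=1$, and the interval constraint, together with a rational linear stage cost $g(x,u)$, such that:
\begin{itemize}
\item[(i)] $\frac12\|x\|\le g(x,u)\le\|x\|$ for all $x\ge0$ and all admissible $u$;
\item[(ii)] under every policy, the total cost $Z=\sum_{k\ge0}g(x_k,u_k)$ satisfies $E\{Z\}=\|x_0\|$.
\end{itemize}
Given such a problem and a rational $x_0$, it is undecidable whether some policy achieves $E\{Z^p\}<\infty$.
\end{proposition}

\begin{proof}
Start from \eqref{eq:convexsys} and the initial state of Prop.~\ref{prop:convex}(a). Choose an integer $K\ge2$ such that always $\|x_{k+1}\|\le\frac K2\|x_k\|$. Multiply $x_{k+1}$ by an additional independent factor, equal to $K^{p_2}$ with probability $K^{-p_1}$ and to zero otherwise. This factor has $p$th moment $1$ and mean at most $1/K$.

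Until a zero is drawn, trajectories of the new system are those of the old one multiplied by $K^{p_2k}$, and afterwards they vanish. The attainable sequences $E\{\|x_k\|^p\}$ are therefore unchanged, and Prop.~\ref{prop:convex} still holds. In addition, $E\{\|x_{k+1}\|\mid x_k,u_k\}\le\frac12\|x_k\|$. Define
$$g(x,u)=\|x\|-E\big\{\|x_{k+1}\|\ \big|\ x_k=x,\ u_k=u\big\}.$$
This function is linear in $(x,u)$ and satisfies (i). The expected total cost telescopes, which gives (ii).

If $\nu_0$ halts, a stabilizing policy and Minkowski's inequality give
$$\big(E\{Z^p\}\big)^{1/p}\le\sum_k\big(E\{\|x_k\|^p\}\big)^{1/p}<\infty.$$
If not, every policy has $E\{Z^p\}\ge2^{-p}\sum_kE\{\|x_k\|^p\}=\infty$.
\end{proof}

These problems satisfy \cite[Assumption 5.1]{LB25}, and their optimal cost function is simply $\one'x$. Independent parameters with finitely many values are a special case of Markov jump parameters, so the undecidability results also apply to the class of \cite[Section 6]{LB25}. We note three further consequences.

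First, for rational $p\ne1$, no algorithm can convert \eqref{eq:sys} into a deterministic system of the same type, of whatever dimension, that is stabilizable exactly when \eqref{eq:sys} is $p$-stabilizable. Otherwise Prop.~\ref{prop:mean} would contradict Prop.~\ref{prop:main}.

Second, let $p>0$ be rational. The $N$-stage problem has finitely many real variables, so the inequality $\kappa_N<1$ is decidable for each $N$ by Prop.~\ref{prop:tarski}. It follows that for $p\ne1$, the least horizon with $\kappa_N<1$ is not bounded, over stabilizable systems, by any computable function of the data.

Third, the certainty equivalent policies of \cite{LB25} are linear, $u=Lx$ with $|L|\le H$. Such a policy stabilizes in mean square if and only if
$$X-E\big\{(A^\theta+B^\theta L)'X(A^\theta+B^\theta L)\big\}$$
is positive definite for some positive definite $X$. The existence of such a pair $(L,X)$ is decidable by Prop.~\ref{prop:tarski}. Hence some single-input systems are mean square stabilizable, but not by any of these policies, however the cost is chosen.

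\section{Approximation of the Optimal Growth Rate}\label{sec:approx}

We now show that for $p\ge1$ and the interval constraint, linear cost functions still determine the growth rate approximately, if they are used over several stages. The argument adapts the extremal norms of Barabanov \cite{Bar88}, and the conic bounds for uncontrolled systems of \cite{PJB10,JP11}.

Let $\mathcal S$ be the set of nonnegative functions on $\re^n_+$ that are monotone, positively homogeneous, and subadditive. For $J\in\mathcal S$, define
$$(TJ)(x)=\min_{|u|\le Hx}\Big(E\big\{J(A^\theta x+B^\theta u)^p\big\}\Big)^{1/p}.$$
Write $J_c(x)=c'x$, so that $\kappa_N$ is the maximum of $T^NJ_\one$ over the unit simplex. Let
$$\underline\kappa_N=\sup\big\{\gamma\ge0\ \big|\ T^NJ_c\ge\gamma J_c\text{ for some }c\ge0,\ c\ne0\big\}.$$

\begin{proposition}\label{prop:approx}
Let $p\ge1$, and consider the interval constraint. Then for every $N\ge1$,
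$$\underline\kappa_N^{1/N}\le\rho_p\le(n\,\underline\kappa_N)^{1/N}.$$
If $p$ is rational, $\rho_p$ can be computed to any prescribed accuracy.
\end{proposition}

\begin{proof}
We first record some properties of $\mathcal S$ and $T$. If $J\in\mathcal S$ and $c^i=J(e_i)$, then
\begin{equation}\label{eq:sandwich}
J_c/n\le J\le J_c,
\end{equation}
and $J$ is Lipschitz with constant $\max_ic^i$. The operator $T$ is order preserving and positively homogeneous, and it is continuous with respect to uniform convergence on the unit simplex.

Moreover, $T$ maps $\mathcal S$ into itself. Subadditivity of $TJ$ follows by adding controls and using Minkowski's inequality. For monotonicity, let $x\le\tilde x$, and write an optimal control at $\tilde x$ as $DH\tilde x$, with $D$ diagonal and $|D|\le I$. The control $DHx$ is admissible at $x$ and gives no larger a next state, because $A^\theta+B^\theta DH\ge0$.

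Suppose that $T^NJ_c\ge\gamma J_c$, and scale $c$ so that $\max_ic^i=1$. Then $T^{jN}J_\one\ge T^{jN}J_c\ge\gamma^jJ_c$. Thus $\kappa_{jN}\ge\gamma^j$ for all $j$, which proves the left inequality.

For the right inequality we may assume that $\rho_p>0$. Let $0<\gamma<\rho_p$, and define
$$V_j=\max_{0\le k\le j}\gamma^{-k}T^kJ_\one\in\mathcal S.$$
Since $T$ is order preserving,
\begin{equation}\label{eq:vj}
V_j\le\max\{J_\one,\ \gamma^{-1}TV_j\}.
\end{equation}
The maximum of $V_j$ over the simplex is at least $\gamma^{-j}\kappa_j\ge(\rho_p/\gamma)^j$, which tends to infinity. Divide $V_j$ by this maximum. The resulting functions are uniformly Lipschitz, so a subsequence converges uniformly on the simplex to a nonzero $V\in\mathcal S$. Passing to the limit in \eqref{eq:vj} gives $TV\ge\gamma V$. With $c^i=V(e_i)$, Eq.~\eqref{eq:sandwich} yields
$$T^NJ_c\ge T^NV\ge\gamma^NV\ge\gamma^NJ_c/n.$$
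Hence $n\underline\kappa_N\ge\gamma^N$, and we let $\gamma\uparrow\rho_p$.

For rational $p$, the number $\underline\kappa_N$ is defined by a first order formula over the reals with rational coefficients. It can therefore be computed by Prop.~\ref{prop:tarski}. The ratio of the two bounds is $n^{1/N}$, which tends to one.
\end{proof}

For rational $p>1$ and the interval constraint, stabilizability can thus be decided whenever $\rho_p\ne1$. The nonhalting instances of Section \ref{sec:convex} have $\rho_p=1$ exactly, by Prop.~\ref{prop:convex}(a) and Eq.~\eqref{eq:identity}.

\section{Concluding Remarks}

For stochastic positive linear systems, the first moment is the only moment of rational order whose stabilizability can be decided. Below order one, concavity lets the controller profit from a linear inequality in the state. Above order one, the problem is convex, but its marginal costs depend on the state and can test counters for zero. At order one both effects vanish, and certainty equivalence leaves a linear program.

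Our reductions place the nonhalting instances exactly on the stability threshold. Prop.~\ref{prop:approx} shows that this cannot be avoided for $p>1$ with the interval constraint. We have not determined whether the growth rate can be approximated for $p<1$, or under the bang-bang constraint for $p>1$. We also do not know the smallest state dimension in which undecidability occurs.

\appendix
\section{Results from Computability and Probability}\label{app}

\begin{proposition}[Conway \cite{Con87}]\label{prop:conway}
Given a finite list of positive rationals, consider the iteration that multiplies a positive integer by the first rational in the list that gives an integer, and stops if there is none. There is a list for which it is undecidable whether the iteration stops from a given positive integer.
\end{proposition}

To obtain the form \eqref{eq:conway}, let $d$ be the product of the denominators in the list. The residue $i$ of an integer modulo $d$ determines whether the iteration stops, and if it does not, which rational $q$ is used. Let $F$ be the set of residues at which it stops. Put $s_i=qd$ and $r_i=qi$ for $i\notin F$, and $s_i=r_i=0$ for $i\in F$.

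\begin{proposition}[Tarski \cite{Tar51}]\label{prop:tarski}
There is an algorithm that eliminates the quantifiers from any first order formula over the real numbers built from polynomial inequalities with rational coefficients. In particular, the truth of any such sentence is decidable.
\end{proposition}

The first assertion below can be found in \cite[Section 4.3]{Dur19}. The second follows from the Azuma--Hoeffding inequality and the Borel--Cantelli lemma.

\begin{proposition}\label{prop:mart}
Let $M_k$ be a martingale with uniformly bounded increments. With probability one, either $M_k$ has a finite limit, or $\limsup_kM_k=\infty$ and $\liminf_kM_k=-\infty$. Moreover, $M_k/k\to0$ with probability one.
\end{proposition}

\end{document}
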